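# ON NEWTON'S METHOD AT THE SOLVABILITY THRESHOLD UNDER CENTER CONDITIONS UP TO THE SECOND FRÉCHET DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method under the hypotheses of Argyros and Hilout: the first and second derivatives are center-Lipschitz with constants $b$ and $a$, here on the ball of radius $1/b$. These hypotheses guarantee a solution exactly when the first step is at most an explicit number $\eta^\star$. We show that, for small $a/b^2$, little or nothing more is needed for convergence. In every Banach space a margin $(a/b^2)^p/b$ below $\eta^\star$ suffices, for any fixed $p$, once $a/b^2$ is small in terms of $p$. In uniformly convex spaces of power type, including Hilbert spaces, no margin is needed once $a/b^2$ is small in terms of the space, so that the criterion is exact. An example in $\ell_1^d$ shows that in general some margin is necessary.

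**MSC 2020.** 65J15, 65H10, 47J25, 49M15.

**Keywords.** Newton's method, semilocal convergence, center-Lipschitz conditions, Banach space, uniform convexity, binary trees.

## 1. INTRODUCTION

Let $\mathcal X,\mathcal Y$ be real Banach spaces, let $\mathcal D\subseteq\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be twice Fréchet differentiable. We seek a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

by Newton's method

$$x_{n+1}=N(x_n),\qquad N(x)=x-F'(x)^{-1}F(x). \tag{1.2}$$

Argyros and Hilout [2, Theorem 3] assume that $F'(x_0)$ is invertible and that, for positive $\eta,a,b,c$ and all $x\in\mathcal D$,

- (C1) $\|F'(x_0)^{-1}F(x_0)\|\le\eta$;
- (C2) $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le b\|x-x_0\|$;
- (C3) $\|F'(x_0)^{-1}F''(x_0)\|\le c$;
- (C4) $\|F'(x_0)^{-1}(F''(x)-F''(x_0))\|\le a\|x-x_0\|$.

They prove convergence under a bound on $\eta$ which keeps the majorizing sequence

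$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac{c+\frac a3(2t_n+t_{n+1})}{2(1-bt_{n+1})}(t_{n+1}-t_n)^2 \tag{1.3}$$

below $1/b$. Earlier, Gutiérrez [7], extending Huang [9], had obtained convergence without (C2) when

$$3a^2\eta+3ac+c^3\le(c^2+2a)^{3/2}. \tag{1.4}$$

Later refinements [1], [3], [6] also follow Kantorovich's majorant principle [10]. Under (C1) and (C2) alone, $b\eta\le3-2\sqrt2$ is sufficient [4].

Since (C2) implies (C3) with $c=b$, we may take $c\le b$. If $a\le2b(b-c)$, then (C2) adds nothing on the ball that matters, and (1.4) cannot be improved (Remark 2). We therefore assume throughout that

$$0\le 2b(b-c)<a. \tag{1.5}$$

Equation (1.1) is then guaranteed to be solvable precisely when

$$\eta\le\eta^\star:=\frac1{2b}+\frac{2(b-c)^3}{3a^2}. \tag{1.6}$$

We ask how close to (1.6) a convergence criterion can come. For $c=b$, every majorizing sequence built on the usual Taylor estimate stops short of $b\eta^\star$ by an amount of order at least $a/b^2$ as $a/b^2\to0$ (Remark 11). We know of no published criterion with a smaller order of loss. Assuming that $\mathcal D$ contains the closed ball $\overline U(x_0,1/b)$, we prove the following.

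(a) In all Banach spaces, $b\eta\le b\eta^\star-(a/b^2)^p$ suffices for every $p\ge1$, provided that $a/b^2\le\varepsilon_p$ (Theorem 6).

(b) In uniformly convex spaces of power type, (1.6) itself suffices, provided that $a/b^2$ is below a constant depending on the space (Theorem 7). No weaker bound on $\eta$ is possible.

(c) For $c=b$ and any $a>0$, condition (1.6) does not suffice in all Banach spaces (Proposition 9).

We do not compute the smallness constants in (a) and (b), and the proofs give very small values. For arbitrary $a/b^2$ we add an elementary computable test which contains the criteria of [2] and [7]; we do not claim that it is optimal.

The existence and uniqueness statement of Lemma 1 is essentially due to Wang [14], and the curve used there is the classical Newton homotopy path [12]. The description of Newton iterates of polynomial equations by trees of bounded Strahler number is due to earlier authors; see [5], [13]. A real-valued Strahler number, related in spirit to our auxiliary orbits, appears in [11]. The new points are the merging estimate of Lemma 4 and its repeated use to enclose $x_n$ between Newton orbits started later on the path.

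## 2. SEMILOCAL CONVERGENCE ANALYSIS OF NEWTON'S METHOD

Define

$$\omega(t)=\min\{bt,\ ct+\tfrac a2t^2\},\qquad \Omega(t)=\int_0^t\omega(s)\,ds. \tag{2.1}$$

The two branches of $\omega$ meet at $\rho=2(b-c)/a<1/b$. Hence $t-\Omega(t)$ increases on $[0,1/b]$ to its maximum $\frac1{2b}+\frac{a\rho^3}{12}=\eta^\star$. For $\eta\le\eta^\star$, let $r^\star\in[0,1/b]$ solve $t-\Omega(t)=\eta$.

Newton's method is affine invariant. Replacing $F$ by $x\mapsto bF'(x_0)^{-1}F(x_0+x/b)$ changes $(\eta,a,b,c)$ into $(b\eta,a/b^2,1,c/b)$. In the lemmas and in all proofs we thus assume

$$\mathcal Y=\mathcal X,\qquad x_0=0,\qquad F'(0)=I,\qquad b=1.$$

By (C2)–(C4), $\|F'(x)-I\|\le\omega(\|x\|)$. For $\|x\|<1$ the Banach lemma gives

$$\|F'(x)^{-1}\|\le\frac1{1-\omega(\|x\|)}\le\frac1{1-\|x\|}. \tag{2.2}$$

**LEMMA 1.** *Let $\eta\le\eta^\star$ and $\overline U(0,r^\star)\subseteq\mathcal D$. There is a curve $y:[0,r^\star]\to\mathcal X$ with*

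$$y(0)=0,\qquad \|y(t)-y(t')\|\le|t-t'|,\qquad F(y(t))=\frac{\eta-t+\Omega(t)}{\eta}F(0).$$

*The point $x^\star=y(r^\star)$ solves (1.1). No other solution $x\in\mathcal D$ satisfies $\|x\|\le1$ or $\|x\|<2-r^\star$.*

*Proof.* Put $G(x)=x-F(x)+F(0)$. Integrating $G'$ along a segment, we get

$$\|x\|\le t,\quad\|x'-x\|\le t'-t\quad\Longrightarrow\quad\|G(x')-G(x)\|\le\Omega(t')-\Omega(t). \tag{2.3}$$

For $\sigma\in[0,1]$, set $p_0=0$, $\tau_0=0$, and

$$p_{k+1}=G(p_k)-\sigma F(0),\qquad \tau_{k+1}=\Omega(\tau_k)+\sigma\eta.$$

The $\tau_k$ increase to the root $t\in[0,r^\star]$ of $t-\Omega(t)=\sigma\eta$. By (2.3) and induction, $\|p_{k+1}-p_k\|\le\tau_{k+1}-\tau_k$ and $\|p_k(\sigma')-p_k(\sigma)\|\le\tau_k(\sigma')-\tau_k(\sigma)$ for $\sigma\le\sigma'$. The curve $y(t)=\lim p_k$ has the stated properties.

Let $x$ be a solution with $\|x\|\le1$. Take $\sigma=1$, and let $\tau_k^\star\uparrow1$ be the scalar sequence for $\eta^\star$ in place of $\eta$. Then (2.3) gives $\|x-p_k\|\le1-\tau_k^\star$, so $x=x^\star$. If instead $\|x\|<2-r^\star$, the mean of $G'$ over the segment $[x^\star,x]$ has norm less than $1$, and again $x=x^\star$. □

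**REMARK 2.** The bound $\eta^\star$ is sharp in every space $\mathcal X\neq\{0\}$. Choose a unit vector $e$ and a functional $\ell$ with $\|\ell\|=\ell(e)=1$, and put

$$\omega_k(t)=\int_0^t\min\{c+a|s|,\ b+k(\rho-|s|)_+\}\,ds,\qquad F(x)=x-\Big(\eta+\int_0^{\ell(x)}\omega_k(t)\,dt\Big)e.$$

Conditions (C1)–(C4) hold on $\mathcal X$ with $x_0=0$, and $\omega_k\to\omega$ uniformly on $[0,\infty)$. If $\eta>\max_{t\ge0}(t-\Omega(t))$ and $k$ is large, then $\ell(F(x))<0$ for all $x$, so there is no solution. When $a\le2b(b-c)$, this maximum is the largest $\eta$ allowed by (1.4). □

From here to the end of Theorem 7, let $\overline U(0,1)\subseteq\mathcal D$, $a\le\frac12$ and $L=1+a$. Then $F'$ is $L$-Lipschitz on $\overline U(0,1)$, and $\omega$ is $L$-Lipschitz on $[0,1]$. Put $\varphi(t)=\eta^\star-t+\Omega(t)$. For $0\le u\le1$,

$$u\le1-\omega(1-u)\le Lu,\qquad \tfrac12u^2\le\varphi(1-u)\le\tfrac L2u^2. \tag{2.4}$$

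Since (C1) also holds with $\eta^\star$, Lemma 1 provides a $1$-Lipschitz curve $y$ on $[0,1]$ with

$$y(0)=0,\qquad y(1)=x^\star,\qquad F(y(t))=-\varphi(t)g_0,\qquad\|g_0\|\le1. \tag{2.5}$$

We write $\delta=1-\|x^\star\|$.

**LEMMA 3.** *For $\|x\|,\|z\|<1$,*

$$\|F(x)+F'(x)(N(z)-x)\|\le\tfrac L2\|x-z\|\big(\|N(z)-z\|+\|N(z)-x\|\big), \tag{2.6}$$

$$\|N(x)-N(z)\|\le\frac{L\|x-z\|\big(\|N(z)-z\|+\|N(z)-x\|\big)}{2(1-\|x\|)}. \tag{2.7}$$

*If $\delta>0$ and $\|x-x^\star\|\le\delta/2$, the Newton orbit of $x$ stays in $U(0,1)$ and converges quadratically to $x^\star$.*

*Proof.* Let $z_\tau=z+\tau(x-z)$ and $\psi(\tau)=F(z_\tau)+F'(z_\tau)(N(z)-z_\tau)$. Then $\psi(0)=0$ and

$$\psi(\tau')-\psi(\tau)=(F'(z_{\tau'})-F'(z_\tau))(N(z)-z_\tau)+O(|\tau'-\tau|^2).$$

Summing over fine partitions gives $\|\psi(1)\|\le L\|x-z\|\int_0^1\|N(z)-z_\tau\|\,d\tau$. Convexity of the norm yields (2.6). Since $\psi(1)=F'(x)(N(z)-N(x))$, estimate (2.7) follows from (2.2).

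Finally, if $\|x-x^\star\|\le\delta/2$, then (2.7) with $z=x^\star$ gives

$$\|N(x)-x^\star\|\le\frac L\delta\|x-x^\star\|^2\le\frac34\|x-x^\star\|.\qquad\square$$

We next consider quadratic operators

$$Q(x)=x-\tfrac12g-\tfrac12B(x,x),$$

where $\|g\|\le1$ and $B$ is symmetric and bilinear with $\|B\|\le1$. Let $N_Q$ be the Newton map of $Q$.

Fix $v\in(0,1]$. A *tree* is a white leaf, a black leaf, or an ordered pair $(\tau,\tau')$ of trees; all trees are finite. A white leaf has weight $(1-v^2)/2$, a black leaf has weight $v^2/2$, and $\mu((\tau,\tau'))=\mu(\tau)\mu(\tau')/2$. Put $\beta(\tau)=g$ for a leaf, and $\beta((\tau,\tau'))=B(\beta(\tau),\beta(\tau'))$. For a set $A$ of trees, let

$$\mu(A)=\sum_{\tau\in A}\mu(\tau),\qquad V(A)=\sum_{\tau\in A}\mu(\tau)\beta(\tau),\qquad\text{so that }\|V(A)\|\le\mu(A).$$

Sorting trees by height shows that their total weight is the least root of $s=\frac12+\frac12s^2$, namely $1$. We call $1-\mu(A)$ the *deficiency* of $A$. In the same way, the set $W_v$ of trees with only white leaves satisfies

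$$\mu(W_v)=1-v,\qquad Q(V(W_v))=-\tfrac12v^2g. \tag{2.8}$$

Call $A$ *hereditary* if $(\tau,\tau')\in A$ implies $\tau,\tau'\in A$. Both $\emptyset$ and $W_v$ are hereditary. Let $A^+$ be the smallest set that contains the leaves, $A^+\times A$ and $A\times A^+$.

**LEMMA 4.** *Let $A,C$ be hereditary, with deficiencies $w\ge w'>0$.*

(i) *The set $A^+$ is hereditary, contains $A$ and has deficiency $w/2$. Moreover, $V(A^+)=N_Q(V(A))$.*

(ii) *With $\kappa=(w-w')/w$, we have $\mu(A^+\setminus C^+)\le\frac12(1-\frac\kappa2)\,\mu(A\setminus C)$.*

(iii) *If $A$ and $C$ each arise from a hereditary set by $m$ applications of $+$, then*

$$\|V(A)-V(C)\|\le w-w'+2we^{-m\kappa/2}.$$

*Proof.* (i) Induction on the size of a tree gives $A\subseteq A^+$, and heredity follows. The sets $A^+\times A$ and $A\times A^+$ meet in $A\times A$. Therefore

$$V(A^+)=\tfrac12g+B(V(A^+),V(A))-\tfrac12B(V(A),V(A)),$$

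which is the equation defining $N_Q(V(A))$. The same count gives $\mu(A^+)=\frac12+\mu(A^+)\mu(A)-\frac12\mu(A)^2$, that is, $\mu(A^+)=1-w/2$.

(ii) Let $H=A\cap C$, $h=\mu(A\setminus H)$ and $h'=\mu(C\setminus H)$. The hereditary set $H$ has deficiency $d=w+h=w'+h'$, and $H^+\subseteq A^+\cap C^+$.

A tree in $Z=A\setminus H^+$ is a pair. Either both of its members lie in $A\setminus H$, or one lies in $H$ and the other in $Z$. Hence $\mu(Z)\le\frac12h^2+(1-d)\mu(Z)$, so $\mu(Z)\le h^2/(2d)\le h/2$. Thus $P=(A\setminus H)\cap H^+$ has weight at least $h/2$. Likewise, $P'=(C\setminus H)\cap H^+$ has weight at least $h'/2$.

Let $Y$ be the smallest set containing $P\times P'$, $P'\times P$, $Y\times H$ and $H\times Y$. A pair in $P\times P'$ or $P'\times P$ has one member in $A$, one member in $C$, and both members in $H^+$. It therefore lies in $A^+\cap C^+$. It is not in $H^+$, because neither member is in $H$. Pairing with a tree of $H$ preserves both properties, so $Y\subseteq(A^+\cap C^+)\setminus H^+$.

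The four products defining $Y$ are disjoint. Hence $\mu(Y)=\mu(P)\mu(P')+(1-d)\mu(Y)$, and $\mu(Y)\ge hh'/(4d)$. Consequently,

$$\mu(A^+\setminus C^+)\le\mu(A^+)-\mu(H^+)-\mu(Y)\le\frac h2\Big(1-\frac{h'}{2d}\Big).$$

It remains to note that $h'/d=1-w'/d\ge\kappa$.

(iii) The number $\kappa$ is unchanged by $+$. Before the $m$ steps, the set difference has weight at most $2^mw'$. By (ii), $\mu(A\setminus C)\le w'e^{-m\kappa/2}$. Now use

$$\|V(A)-V(C)\|\le\mu(A\triangle C)=w-w'+2\mu(A\setminus C).\qquad\square$$

We transfer these estimates to $F$. For $0<2^jw\le1$, define the auxiliary iterates

$$z_j(w)=N^j\big(y(1-2^jw)\big).$$

Thus $N(z_j(w))=z_{j+1}(w/2)$ and $x_n=z_n(2^{-n})$.

**LEMMA 5.** *Let $m\ge8$ be an integer with $a\le2^{-5m}$, and let $C_0=200$.*

(i) *For $j\le2m$, the point $z_j(w)$ is well defined, and*

$$\|z_j(w)\|\le1-(1-64\cdot2^{-m})w,\qquad\|z_j(w)-x^\star\|\le4w.$$

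(ii) *If $m\le j,j'\le2m$, $s,s'\in[\frac13,\frac43]$ and $2^jsw,\,2^{j'}s'w\le1$, then*

$$\|z_j(sw)-z_{j'}(s'w)\|\le\big(|s-s'|+C_0e^{-m|s-s'|/3}\big)w. \tag{2.9}$$

*Proof.* Fix $u\in(0,1]$. Put $\bar y=y(1-u)$ and $\Lambda=uF'(\bar y)^{-1}$, so that $\|\Lambda\|\le1$. On $\overline U(0,1)$ consider

$$\widetilde F(x)=u^{-2}\Lambda F(\bar y+ux).$$

Its Newton orbits correspond to those of $F$ under $x\mapsto\bar y+ux$. Let $Q$ be the quadratic operator with $g=\Lambda g_0$ and $B=-\Lambda F''(0)$. We have $\widetilde F'(0)=I$ and, by (C4), $\|\widetilde F''+B\|\le a$. By (2.4) and (2.5), $\|\widetilde F(0)-Q(0)\|\le a/2$. Hence

$$\|\widetilde F-Q\|\le a,\qquad\|\widetilde F'-Q'\|\le a\qquad\text{on }\overline U(0,1). \tag{2.10}$$

Say that $x$ *follows* a hereditary set $A$ of deficiency $\theta\ge2^{-2m-2}$ if $\|x-V(A)\|\le4a/\theta$. Note that

$$4a/\theta\le64\cdot2^{-m}\theta\le\theta/4. \tag{2.11}$$

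The point $0$ follows $\emptyset$. For $v\ge2^{-2m-2}$, the point $\tilde y=(y(1-uv)-\bar y)/u$ follows $W_v$. Indeed, $\tilde y$ and $V(W_v)$ both have norm at most $1-v$. So (2.4), (2.5), (2.8) and (2.10) give

$$v\|\tilde y-V(W_v)\|\le\|Q(\tilde y)-Q(V(W_v))\|\le2a.$$

Suppose that $x$ follows $A$. Then $\|\widetilde F'(x)-I\|\le\|x\|+a\le1-\frac{11}{16}\theta$. Apply (2.6) to $Q$, with $L=1$ and $z=V(A)$, and use $\|V(A^+)-V(A)\|\le\theta/2$ and (2.10). This gives

$$\|\widetilde F(x)+\widetilde F'(x)(V(A^+)-x)\|\le\frac12\cdot\frac{4a}\theta\cdot\frac{5\theta}4+2a=\frac{9a}2.$$

The Newton successor of $x$ is therefore within $72a/(11\theta)\le8a/\theta$ of $V(A^+)$. Thus it follows $A^+$, as long as the deficiency remains at least $2^{-2m-2}$.

For (i), take $u=2^jw$ and $v=2^{-j}$. After rescaling, $z_j(w)$ and $y(1-w)$ follow sets of deficiency $2^{-j}$. The bound on $\|z_j(w)\|$ comes from (2.11). The symmetric difference of the two sets has weight at most $2\cdot2^{-j}$, so $\|z_j(w)-y(1-w)\|\le3w$. Also $\|y(1-w)-x^\star\|\le w$.

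For (ii), let $u$ be the larger and $uv$ the smaller of $2^jsw$ and $2^{j'}s'w$. After rescaling, the two points follow sets of deficiencies $sw/u$ and $s'w/u$, both at least $2^{-2m-2}$. These sets are obtained from $\emptyset$ and $W_v$ by at least $m$ applications of $+$. By Lemma 4(iii) and (2.11), the distance between the points is at most

$$\big(|s-s'|+\tfrac83e^{-3m|s-s'|/8}+171\cdot2^{-m}\big)w.$$

Since $|s-s'|\le1$, this implies (2.9). □

We can now prove the main semilocal convergence theorem.

**THEOREM 6.** *For every $p\ge1$ there is $\varepsilon_p>0$, depending only on $p$, with the following property. Let $\mathcal X,\mathcal Y$ be any Banach spaces. Assume (C1)–(C4), (1.5), $\overline U(x_0,1/b)\subseteq\mathcal D$, and*

$$\frac a{b^2}\le\varepsilon_p,\qquad b\eta\le b\eta^\star-\Big(\frac a{b^2}\Big)^p. \tag{2.12}$$

*Then the iterates (1.2) are well defined, remain in $U(x_0,1/b)$, and converge quadratically to a solution $x^\star\in\overline U(x_0,r^\star)$. This is the only solution in $\mathcal D\cap U(x_0,2/b-r^\star)$.*

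*Proof.* Existence and uniqueness come from Lemma 1. By (2.4), $a^p\le\varphi(r^\star)\le(1-r^\star)^2$, so $\delta\ge a^{p/2}$. Put

$$m=\big\lfloor\tfrac15\log_2(1/a)\big\rfloor,\qquad M=\lceil5p\rceil+1.$$

We choose $\varepsilon_p$ so small that $m$ is as large as needed in terms of $M$. Then $\delta\ge2^{-5pm}$.

For $n\le Mm$, define

$$\gamma_n=\frac1{48M}\Big(1-\frac{96M}m\Big)^n,\qquad\Gamma_n=e^{-m\gamma_n},\qquad\kappa_n=6M\gamma_n\le\frac18,\qquad E_n=2\kappa_n\Gamma_n.$$

For large $m$, the $\gamma_n$ are bounded below by a positive constant depending only on $M$. So we may assume that, for all $n\le Mm$,

$$4C_0M\Gamma_n\le\kappa_n,\qquad a\le E_n\le\tfrac15. \tag{2.13}$$

Let $f_i(\sigma)=C_0\,i\,e^{-m|\sigma|/(3i)}$. For $2m\le n\le Mm$, write $n=im+j$ with $m\le j<2m$. We prove by induction that $x_n$ is defined and that

$$\|x_n-z_j((1+\sigma)2^{-n})\|\le(1+\Gamma_n)\big(|\sigma|+f_i(\sigma)\big)2^{-n}\qquad(|\sigma|\le\tfrac14). \tag{2.14}$$

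By Lemma 5, $x_0,\dots,x_{2m}$ lie in $U(0,1)$ and (2.14) holds for $n=2m$.

*Step 1: enclosing $x_n$.* Assume (2.14). Write $w=2^{-n}$ and drop the index $n$ from $\gamma,\Gamma,\kappa,E$. Since $f_i(\kappa)\le C_0M\Gamma^2$ and $e^{-m/24}\le\Gamma^2$, condition (2.13) gives

$$E':=\kappa\Gamma+2f_i(\kappa)\le E-2C_0e^{-m/24}. \tag{2.15}$$

Put $z^-=z_j((1+\kappa)w)$ and $z^+=z_j((1-\kappa)w)$. By (2.14),

$$\|x_n-z^\pm\|\le(\kappa+E')w. \tag{2.16}$$

Lemma 5(i), applied to $z^-$, now gives $1-\|x_n\|\ge(1-E)w$. In particular, $x_{n+1}$ is defined.

*Step 2: one Newton step.* Let $n<Mm$, $|\sigma|\le\frac14$ and $z=z_j((1+\sigma)w)$. Then $N(z)=z_{j+1}((1+\sigma)w/2)$, and (2.9) gives

$$\|N(z)-z\|\le\Big(\frac{1+\sigma}2+C_0e^{-m/24}\Big)w,\qquad\|N(z)-z^+\|\le\Big(\frac{1-\sigma}2-\kappa+C_0e^{-m/24}\Big)w.$$

Together with (2.15) and (2.16), these yield

$$\|N(z)-z\|+\|N(z)-x_n\|\le(1+E)w.$$

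By (2.7) and (2.13),

$$\|x_{n+1}-N(z)\|\le\frac{(1+a)(1+E)}{2(1-E)}\|x_n-z\|\le\frac{1+4E}2\|x_n-z\|.$$

Moreover,

$$(1+\Gamma)(1+4E)\le1+\Gamma+8E=1+\Gamma(1+96M\gamma)\le1+\Gamma_{n+1}.$$

Hence (2.14) holds with $n+1$ and $j+1$ in place of $n$ and $j$, and with the same $i$. If $j+1<2m$, the induction step is complete.

*Step 3: renewing the auxiliary orbits.* Suppose that $j+1=2m$. Put $w'=2^{-n-1}$ and $\sigma'=\sigma i/(i+1)$. Step 2, applied with $\sigma'$, and (2.9) give

$$\|x_{n+1}-z_{2m}((1+\sigma')w')\|\le(1+\Gamma_{n+1})\big(|\sigma'|+C_0\,i\,e^{-m|\sigma|/(3(i+1))}\big)w',$$

$$\|z_{2m}((1+\sigma')w')-z_m((1+\sigma)w')\|\le\big(|\sigma|-|\sigma'|+C_0e^{-m|\sigma|/(3(i+1))}\big)w'.$$

Adding them gives (2.14) for $n+1=(i+1)m+m$. This completes the induction.

*Step 4: conclusion.* For $n=Mm$, estimate (2.16) and Lemma 5(i) give

$$\|x_n-x^\star\|\le5\cdot2^{-Mm}\le5\cdot2^{-m}\delta\le\delta/2.$$

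Lemma 3 finishes the proof. □

The margin in (2.12) can be removed when $\mathcal X$ is uniformly convex of power type. This means that, for some $k_0>0$ and $q\ge2$,

$$1-\Big\|\frac{x+x'}2\Big\|\ge k_0\|x-x'\|^q\qquad(\|x\|,\|x'\|\le1). \tag{2.17}$$

Hilbert spaces satisfy (2.17) with $q=2$ and $k_0=\frac18$. The spaces $L^r$, $1<r<\infty$, satisfy it with $q=\max\{2,r\}$ [8].

**THEOREM 7.** *Let $\mathcal X$ satisfy (2.17). There is $\varepsilon>0$, depending only on $k_0$ and $q$, with the following property. Assume (C1)–(C4), (1.5), $\overline U(x_0,1/b)\subseteq\mathcal D$, and*

$$\frac a{b^2}\le\varepsilon,\qquad\eta\le\eta^\star.$$

*Then the iterates (1.2) are well defined, remain in $U(x_0,1/b)$, and converge to a solution $x^\star\in\overline U(x_0,r^\star)$, the only one in $\overline U(x_0,1/b)$. The convergence is quadratic if $\eta<\eta^\star$. If $\mathcal X\ne\{0\}$, no larger number can replace $\eta^\star$.*

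*Proof.* The last assertion is Remark 2, and Lemma 1 gives existence and uniqueness. We may suppose that $x^\star\ne0$. The constants $C_1,C_2$ below depend only on $k_0$ and $q$.

*Step 1: the curve is almost straight.* Let $e=x^\star/\|x^\star\|$, and choose $\ell$ with $\|\ell\|=\ell(e)=1$. The function $t-\ell(y(t))$ is nondecreasing from $0$ to $\delta$. So the difference quotient $D(t,h)=(y(t+h)-y(t))/h$, $h>0$, satisfies $\|D\|\le1$ and $\ell(D)\ge1-\delta/h$. By (2.17),

$$\|D(t,h)-e\|\le\Big(\frac\delta{2k_0h}\Big)^{1/q}. \tag{2.18}$$

By the inverse function theorem, $y$ is $C^1$ on $[0,1)$, and $F'(y(t))y'(t)=(1-\omega(t))g_0$. Subtracting this identity at two points and using (2.2), we find $\|y'(t')-y'(t)\|\le2L|t'-t|/(1-t)$. Thus

$$\|D(t,h)-y'(t)\|\le\frac{Lh}{1-t}. \tag{2.19}$$

Put $u_0=1$, and define

$$y_n=y(1-u_n),\qquad h_n=\frac{\varphi(1-u_n)}{1-\omega(1-u_n)},\qquad u_{n+1}=u_n-h_n.$$

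By (2.4), $u_n/3\le h_n\le Lu_n/2$, so $u_n/4\le u_{n+1}\le2u_n/3$. By (2.5), $N(y_n)=y_n+h_ny'(1-u_n)$.

If $\delta=0$, then (2.18) gives $y(t)=te$. Hence $x_n=y_n\to x^\star$. This case cannot occur if $\eta<\eta^\star$.

Let $\delta>0$, and put $\xi_n=(\delta/u_n)^{1/(q+1)}$. When $u_n\ge\delta$, we apply (2.18) and (2.19) with $h=\xi_nu_n$, and then (2.18) with $h=h_n$. This gives

$$\|N(y_n)-y_{n+1}\|=h_n\|y'(1-u_n)-D(1-u_n,h_n)\|\le C_1\xi_nu_n. \tag{2.20}$$

*Step 2: the iterates stay near the curve.* Let $K_n=\|x_n-y_n\|/u_n$, so that $K_0=0$. If $K_n<1$ and $u_n\ge\delta$, then (2.7) and (2.20) give

$$K_{n+1}\le\frac{L(L+K_n)}{(2-L)(1-K_n)}K_n+4C_1\xi_n.$$

Define $\lambda>0$ by $1+2\lambda=(3/2)^{1/(q+1)}$, so that $\xi_{n+1}\ge(1+2\lambda)\xi_n$. Choose $K_*\in(0,\frac12)$ such that the fraction above is at most $1+\lambda$ whenever $a,K_n\le K_*$. Put $C_2=4C_1/\lambda$, and fix an integer $k\ge1$ with

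$$C_22^{-k/(q+1)}\le\min\Big\{K_*,\frac1{2k+12}\Big\}.$$

For $a\le K_*$, induction gives $K_n\le C_2\xi_n$ as long as $u_n\ge2^k\delta$. Let $n$ be the last such index, or $n=0$ if there is none. With $J=k+4$, we have

$$u_n<2^{k+2}\delta,\qquad K_n\le\frac1{2J+4}.$$

*Step 3: the last $J$ steps.* Start from $U_0=R_0=1$, $S_0=L/2$, $H_0=1/(2J+4)$, and define

$$U_{j+1}=U_j-S_j,\quad S_{j+1}=\frac{LS_j^2}{2U_{j+1}},\quad R_{j+1}=\frac{LR_j^2}{2U_j},\quad H_{j+1}=\frac{LH_j(2S_j+H_j)}{2(U_j-H_j)}.$$

As long as $U_j>H_j$, estimate (2.7) shows that the points $\zeta_j=N^j(y_n)$ satisfy

$$1-\|\zeta_j\|\ge U_ju_n,\quad\|\zeta_{j+1}-\zeta_j\|\le S_ju_n,\quad\|\zeta_j-x^\star\|\le R_ju_n,\quad\|x_{n+j}-\zeta_j\|\le H_ju_n.$$

For $L=1$ we have $U_j=R_j=2S_j=2^{-j}$. The numbers $X_j=2^jH_j$ then obey $X_{j+1}=X_j(1+X_j)/(1-X_j)$. So $1/X_{j+1}\ge1/X_j-2$, and $X_j\le\frac14$ for $j\le J$.

By continuity in $L$, there is $\varepsilon\in(0,K_*]$, depending only on $J$ and $K_*$, such that $a\le\varepsilon$ implies $U_j>H_j$ for $j\le J$ and $R_J+H_J\le2^{1-J}$. Then $\|x_{n+J}-x^\star\|\le\delta/2$, and Lemma 3 applies. □

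**REMARK 8.** The proof of Theorem 7 also works, with $\omega(t)=bt$, when (C3) and (C4) are replaced by the assumption that $F'(x_0)^{-1}F'$ is $d$-Lipschitz with $d\le(1+\varepsilon)b$. In that range, and in spaces satisfying (2.17), Kantorovich's condition $d\eta\le\frac12$ can therefore be replaced by $b\eta\le\frac12$.

Some bound on $a/b^2$ is necessary even in $\mathbb R$. Take a smooth $\psi\ge0$ supported in $[\frac12,\frac34]$, with $|\psi'|\le6.5$ and integral $\frac3{32}$. The function $F(x)=-\frac12(1-x)^2+\int_0^x\psi$ satisfies (C1)–(C4) with $b=c=1$, $a=13$ and $\eta=\eta^\star=\frac12$. Its Newton iterates are $0,\frac12,\frac34,\frac12,\frac34,\dots$ □

The next result shows that Theorem 6 needs some margin, and that (2.17) cannot simply be dropped from Theorem 7.

**PROPOSITION 9.** *Let $b=c=1$ and $a>0$. There are $\eta<\eta^\star=\frac12$ and a smooth operator $F$ on a finite-dimensional $\ell_1$ space such that (C1)–(C4) hold on the whole space and $F'(x_n)$ is singular for some $n$.*

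*Proof.* Take a smooth convex $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi(s)=s-\frac18$ on $[\frac14,\infty)$, and $\chi''\le5$. Put

$$\epsilon=\min\Big\{\frac12,\frac a{40}\Big\},\qquad\theta=\frac{4+7\epsilon}{8+8\epsilon}\in\Big(\frac12,\frac58\Big],\qquad v_j=\frac{\theta^j}2,\qquad w_j=2^{-j-1}.$$

Let $k$ be a large integer and $0\le\zeta\le\epsilon$. Set $d=v_{k+1}-w_{k+1}$, $s_0=v_k-w_{k+1}$, and

$$f_j(s)=\epsilon v_j^2\chi(s/v_j),\qquad h(s)=\zeta d^2\chi\Big(\frac{s-s_0}d+\frac14\Big).$$

Then $0\le f_j'\le\frac12$. Also $0\le h'\le f_k'$, because $h$ vanishes for $s\le s_0-d=(1-\theta)v_k$, and $f_k'=\epsilon v_k$ beyond that point.

On the $\ell_1$ space with basis $e_0,\dots,e_{k+2}$, define $B(e_i,e_j)=e_{\max\{i,j\}}$ for $i\ne j$, and $B(e_j,e_j)=e_{j+1}$, where $e_{k+3}=0$. Let

$$\Phi(z)=z-2\sum_{j=0}^kf_j(z_j)(e_j-e_{j+1})-2h(z_k)(e_{k+1}-e_{k+2}).$$

We have $\|B\|\le1$, $\Phi(0)=0$ and $\|\Phi''\|\le40\epsilon\le a$. The columns of $\Phi'$ are probability vectors, so $\|\Phi'\|\le1$. For the norm $|\xi|+\|z\|_1$, direct differentiation now shows that

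$$F(\xi,z)=\big(\xi-\eta,\ z-\tfrac12\xi^2e_0-\xi\Phi(z)-\tfrac12B(z,z)\big)$$

satisfies (C1)–(C4) at $x_0=0$.

We have $x_{n+1}=(\eta,z^{(n)})$, where $z^{(n)}$ is the Newton orbit of $0$ for the second component with $\xi=\eta$. Take first $\eta=\frac12$, and put $u_j=\frac12-\sum_{i<j}z_i$. Replacing the equations by their partial sums does not alter the orbit. It gives the lower triangular system

$$u_jz_j-\tfrac12u_j^2+g_j=0\qquad(0\le j\le k+2),$$

where $g_j=f_j(z_j)$ for $j\le k$, $g_{k+1}=h(z_k)$ and $g_{k+2}=0$. By the choice of $\theta$, equation $j\le k$ is satisfied by $u_j=v_j$, $z_j=(1-\theta)v_j$.

We claim that, for $0\le n\le k+1$, the point $z^{(n)}$ satisfies

$$z_j=(1-\theta)v_j\ \ (j\le n-2),\qquad u_n=w_n,\qquad z_j=0\ \ (j\ge n).$$

This is clear for $n=0$. Suppose that it holds for $n$, and mark the next iterate by $+$. The diagonal of the Jacobian is positive, and the coordinates $j\le n-2$ do not move. If $n\ge1$, then $z_{n-1}=v_{n-1}-w_n\ge v_{n-1}/2$ lies where $f_{n-1}$ is affine, so $z_{n-1}^+=(1-\theta)v_{n-1}$. If $n\le k$, each equation $j\ge n$ linearizes to $w_n(w_n/2-u_{j+1}^+)=0$. This proves the claim.

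In the step from $z^{(k+1)}$, the coordinate $z_k$ moves from $s_0$ to $s_0-d$. Equation $k+1$ then gives

$$u_{k+2}^+=\frac{w_{k+1}}2+\frac{h(s_0)-dh'(s_0)}{w_{k+1}}=\frac{w_{k+1}}2-\frac{7\zeta d^2}{8w_{k+1}}.$$

This is the last diagonal entry of the Jacobian at $z^{(k+2)}$. It is positive for $\zeta=0$. It is negative for $\zeta=\epsilon$ and large $k$, since $d/w_{k+1}=(2\theta)^{k+1}-1\to\infty$.

For $\eta$ near $\frac12$ and $\zeta\in[0,\epsilon]$, the Jacobian is still triangular, and $z^{(k+2)}$ is defined and depends continuously on $(\eta,\zeta)$. The change of sign therefore persists for some $\eta<\frac12$, and the entry vanishes for some $\zeta$. □

For arbitrary $a/b^2$, Lemma 1 also leads to a computable test. Put

$$T(r,r',s)=\tfrac12\big(c+\tfrac a3(2r+r')\big)s^2,\qquad r_1=\eta,\qquad e_1=r^\star-\eta,\qquad s_1=\frac{\Omega(\eta)}{1-\omega(\eta)},$$

$$e_{n+1}=\frac{T(r_n,r^\star,e_n)}{1-\omega(r_n)},\quad r_{n+1}=\min\{r_n+s_n,\ r^\star+e_{n+1}\},\quad s_{n+1}=\frac{T(r_n,r_{n+1},s_n)}{1-\omega(r_{n+1})}.$$

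**PROPOSITION 10.** *Assume (C1)–(C4), (1.5) and (1.6). Suppose that all $r_n<1/b$, that $e_n\to0$ or $\sum s_n<\infty$, and that $\overline U(x_0,\max\{r^\star,\sup r_n\})\subseteq\mathcal D$. Then $x_n\to x^\star$, and for $n\ge1$,*

$$\|x_n-x_0\|\le r_n,\qquad\|x_{n+1}-x_n\|\le s_n,\qquad\|x_n-x^\star\|\le e_n.$$

*Proof.* For $n=1$, use $x^\star-x_1=G(x^\star)$ and $F(x_1)=-G(x_1)$, together with (2.2) and (2.3). By (C3) and (C4), if $\|x\|\le r$ and $\|x'\|\le r'$, then

$$\|F(x')-F(x)-F'(x)(x'-x)\|\le T(r,r',\|x'-x\|).$$

Apply this to the pairs $(x_n,x^\star)$ and $(x_n,x_{n+1})$. With (2.2) and the triangle inequality, the three bounds follow by induction. If $\sum s_n<\infty$, the limit of $x_n$ is a solution in $\overline U(0,1)$, so it equals $x^\star$. □

**REMARK 11.** We compare these results with the majorant method. Consider any increasing sequence $t_0=0$, $t_1=\eta$, $t_n<1/b$, whose steps $d_n=t_{n+1}-t_n$ satisfy

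$$(1-\omega(t_1))d_1\ge\Omega(\eta),\qquad(1-\omega(t_{n+1}))d_{n+1}\ge T(t_n,t_{n+1},d_n)\quad(n\ge1). \tag{2.21}$$

This covers (1.3), the sequence of [7], and their variants which use (C2) in the first step.

Since $\omega'(t)\le c+at$ almost everywhere, induction gives $\eta-t_n+\Omega(t_n)\le(1-\omega(t_n))d_n$. Hence $\eta\le\eta^\star$ and $r^\star\le\lim t_n$. A second induction gives $r_n\le t_n$ and $s_n\le d_n$. So Proposition 10 applies whenever such a sequence does.

Now let $c=b=1$, and put

$$\Delta_n=(1-t_{n+1})^2-d_n^2=(1-t_n)^2-2(1-t_n)d_n.$$

By (2.21), $\Delta_1\le\Delta_0=1-2\eta$, and $\Delta_{n+1}\le\Delta_n-a\eta d_n^2$ for $n\ge1$. Since $\lim\Delta_n\ge0$, we obtain

$$1-2\eta\ge\frac{a\eta^5}{4(1-\eta)^2},\qquad\text{and so}\qquad\eta\le\frac12-\frac a{64}+O(a^2).$$

Thus no sequence satisfying (2.21) reaches the range $\eta\le\frac12-a^p$, $p>1$, of Theorem 6 for small $a$, nor the range $\eta\le\frac12$ of Theorem 7. By Theorem 6 and Proposition 9, the least margin valid in all Banach spaces is, for $c=b$, positive but $O((a/b^2)^p)$ for every $p$. Its exact order remains open. □

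**EXAMPLE 12.** Take $a=b=2$ and $c=1.9$, as in [2, Example 9]. Then $\eta^\star=0.25016\ldots$ The criterion of [2] requires $\eta<0.219$, and (1.4) requires $\eta<0.228$. For $\eta=0.247$ we have $r^\star\approx0.4437$ and the following values.

**Comparison Table 1**

| $n$ | $t_n$ from (1.3) | $r_n$ | $e_n$ |
|---|---|---|---|
| 1 | 0.2470 | 0.2470 | 0.1967 |
| 2 | 0.3715 | 0.3672 | 0.0966 |
| 3 | 0.4461 | 0.4346 | 0.0472 |
| 4 | 0.5157 | 0.4673 | 0.0236 |
| 5 | – | 0.4557 | 0.0120 |

The sequence (1.3) exceeds $1/b$ at $n=4$. On the other hand, $r_n\le r^\star+e_n$ gives $e_{n+1}\le0.51\,e_n$ for $n\ge4$. So Proposition 10 applies, with $\eta$ within $1.3\%$ of $\eta^\star$. □
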